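# On pseudoconvex multiaffine functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiaffine polynomial of any degree is pseudoconvex in the interior of a box if and only if none of its partial derivatives takes both signs at the vertices and its bordered Hessian has at most one negative eigenvalue at each vertex. Similar vertex tests decide the convexity of its exponentials and, if it is nonnegative, its log-concavity. On any open convex set, a nonconstant pseudoconvex multiaffine function has a positive definite quasi-Hessian modulo its directions of constancy. For functions without stationary points the vertex principle extends to several other classes, among them linear combinations of minors on a matrix interval. Recognizing the pseudoconvexity of a multiaffine polynomial on a box is coNP-complete, already in degree three.

## 1. Introduction

Pseudoconvexity guarantees that stationary points are global minimizers, but it is hard to recognize. The second order criteria of Ferland [11], Crouzeix and Ferland [8] and Komlósi [15] reduce it to a matrix condition, which has to be verified at every point of the domain. For quadratic functions these infinitely many conditions collapse to finitely many, by the work of Martos [16], Cottle and Ferland [7] and their successors (see [4]). We show that they also collapse for multiaffine polynomials of arbitrary degree on boxes.

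We write $f_i$, $f_{ij}$ for partial derivatives and $e_i$ for the unit vectors of $\mathbb R^n$.

**Definition 1.1.** A differentiable function $f$ is *pseudoconvex* on a convex set $C$ if $x,y\in C$ and $f(y)<f(x)$ imply $\nabla f(x)^\top(y-x)<0$. It is *strictly pseudoconvex* if the same conclusion follows from $f(y)\le f(x)$, $y\ne x$. It is *quasiconvex* if its lower level sets in $C$ are convex.

**Definition 1.2.** A polynomial is *multiaffine* if it is affine in each variable separately. A *box* is a set $K=\prod_i[a_i,b_i]$ with finite $a_i<b_i$. The *bordered Hessian* of $f$ is
$$M(x)=\begin{bmatrix}0&\nabla f(x)^\top\\ \nabla f(x)&\nabla^2f(x)\end{bmatrix}.$$

Multiaffine functions include the multilinear extensions of set functions, reliability polynomials and multilinear utility functions. Our main result, Theorem 5.2, states that a multiaffine $f$ is pseudoconvex in the interior of a box if and only if the following two conditions hold.

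- **(V1)** No partial derivative $f_k$ takes both a positive and a negative value at the vertices.
- **(V2)** At every vertex, $M$ has at most one negative eigenvalue.

There is no assumption on the degree, on the signs of the coefficients or on stationary points. The matrix $M(x)$ is always an average of its values at the vertices, but this does not explain the theorem, because the matrices with at most one negative eigenvalue do not form a convex set. The explanation comes from the freedom to choose the basis in Komlósi's quasi-Hessian. In the basis adapted to $e_k$, the quasi-Hessian is an affine function of $x_k$, and we may change the basis each time we move to a new variable.

Section 5 also gives vertex tests for the convexity of the usual transforms of $f$. In Section 6 we show that two gaps left open for general functions in [15, Remark 6.2 and Theorem 7.2] disappear for multiaffine ones. Modulo directions of constancy, a quasi-Hessian that is semidefinite on an open convex set is definite there, and some augmented Hessian is semidefinite at each point. Section 7 extends the principle to extreme points of other convex bodies, for functions without stationary points. Section 8 shows that the test is not confined to a thin class: through Bernstein polynomials it recognizes, up to a transformation of the range, every $C^3$ function with positive partial derivatives and positive definite quasi-Hessian on a cube. Section 9 determines the complexity of the problem.

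The closest earlier results are the following. Hladík, Kolev and Skalna [13, 14] obtain sufficient tests for pseudoconvexity on a box by interval analysis. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [2] characterize the pseudoconvex polynomials of odd degree on the whole space and prove NP-hardness in degree four. Anari, Liu, Oveis Gharan and Vinzant [3] and Brändén and Huh [5] give a finite criterion for the complete log-concavity of homogeneous polynomials with nonnegative coefficients on the orthant. For multiaffine polynomials of that kind it decides log-concavity itself; see also [6], and [9] for a related nonhomogeneous class. The linear algebra in our Lemma 2.3 is that of [3, Lemma 3.3]. To our knowledge, no exact finite test on boxes was known for multiaffine polynomials of arbitrary degree.

## 2. Quasi-Hessians and bordered matrices

Let $f$ be twice continuously differentiable and let $\nabla f(x)^\top d\neq0$. The *quasi-Hessian* of [15] associated with $d$ is the matrix of the quadratic form
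$$p\mapsto p^\top\nabla^2f(x)p\qquad\text{on the hyperplane }\ \nabla f(x)^\top p=0,\tag{2.1}$$
in the coordinates obtained by projecting this hyperplane along $d$. Different choices of $d$ give congruent matrices, so definiteness and semidefiniteness do not depend on $d$. (In [15, Theorem 4.2] these matrices are called similar; congruence is what holds in general, and it is all that is needed.) We use the following known facts.

**Proposition 2.1** ([4], [8], [15, Theorem 7.2]). *Let $f$ be twice continuously differentiable on an open convex set $C$.*

(i) *If $f$ is pseudoconvex, it is quasiconvex. If it is quasiconvex, its quasi-Hessian is positive semidefinite at every nonstationary point.*

(ii) *If $f$ has no stationary point in $C$ and its quasi-Hessian is everywhere positive semidefinite (positive definite), then $f$ is pseudoconvex (strictly pseudoconvex) on $C$.*

Let $\mathcal N$ be the set of symmetric matrices with at most one negative eigenvalue, counted with multiplicity. This set is closed. It is preserved by congruence and by the addition of positive semidefinite matrices.

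**Lemma 2.2.** *Let $A$ be symmetric and suppose that $Az\ne0$ and $z^\top Az\le0$. Then $A\in\mathcal N$ if and only if $A$ is positive semidefinite on the hyperplane $(Az)^\perp$.*

**Proof.** A matrix that is positive semidefinite on a hyperplane belongs to $\mathcal N$. Conversely, suppose that $w\perp Az$ and $w^\top Aw<0$. Put $z_s=z-sAz$. For small $s>0$,
$$z_s^\top Az_s\le-s\|Az\|^2,\qquad w^\top Az_s=O(s).$$
The Gram matrix of $w,z_s$ with respect to $A$ therefore has a negative diagonal and a positive determinant. So $A$ is negative definite on a plane, and $A\notin\mathcal N$. ■

**Lemma 2.3.** *Let $A_0,A_1\in\mathcal N$. If there is a vector $z$ with $A_0z=A_1z\ne0$ and $z^\top A_0z\le0$, then every convex combination of $A_0$ and $A_1$ belongs to $\mathcal N$.*

**Proof.** By Lemma 2.2 both matrices are positive semidefinite on the same hyperplane. ■

Lemma 2.2 with $z=(1,0)$ gives Ferland's criterion: at a nonstationary point, $M(x)\in\mathcal N$ if and only if the quasi-Hessian is positive semidefinite.

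To treat transforms of $f$ at the same time, let $\tau$ be an affine function of one variable that is nonnegative at the values of $f$ under consideration, and put
$$M^\tau(x)=\begin{bmatrix}-\tau(f(x))&\nabla f(x)^\top\\ \nabla f(x)&\nabla^2f(x)\end{bmatrix}.$$
Then $M^0=M$, and $M^\tau(x)\in\mathcal N$ implies $M(x)\in\mathcal N$. If $\tau(f(x))>0$, taking the Schur complement gives
$$M^\tau(x)\in\mathcal N\iff \nabla^2f(x)+\frac{\nabla f(x)\nabla f(x)^\top}{\tau(f(x))}\ \text{ is positive semidefinite}.\tag{2.2}$$

## 3. Pointwise characterization for multiaffine functions

For general functions, the test in [15, Theorem 7.2] includes a separate hypothesis on stationary points. For multiaffine functions it is superfluous.

**Proposition 3.1.** *Let $f$ be multiaffine and let $C$ be a nonempty open convex set. The following conditions are equivalent.*

- **(C1)** *$f$ is pseudoconvex on $C$.*
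- **(C2)** *$f$ is quasiconvex on $C$.*
- **(C3)** *$M(x)\in\mathcal N$ for all $x\in C$.*

*If they hold, each $f_k$ either vanishes identically or has no zero in $C$.*

**Proof.** We may assume that $f$ is not constant, so that its nonstationary points are dense. Then (C1)$\Rightarrow$(C2)$\Rightarrow$(C3) follows from Proposition 2.1(i) and the closedness of $\mathcal N$.

Assume (C3), and let $j\ne k$. Insert $p=f_je_k-f_ke_j$ in (2.1). Since $f_{jj}=f_{kk}=0$, we obtain
$$f_jf_kf_{jk}\le0\tag{3.1}$$
at every point where $M\in\mathcal N$. At stationary points this inequality is trivial.

Let $x\in C$ be a zero of $f_k$, and suppose that $\gamma=f_{jk}(x)\neq0$. At the point $x+se_j+te_k$, the left side of (3.1) equals $\gamma^2s\,(f_j(x)+\gamma t)$. This is positive for suitable arbitrarily small $s,t$, a contradiction. Hence $\nabla f_k$ vanishes at every zero of $f_k$ in $C$.

As $f_k$ is multiaffine, it then vanishes on all coordinate lines through such a zero. Changing one coordinate at a time, we find that it vanishes on a neighborhood of the zero, and so identically. This proves the last assertion. In particular $f$ has no stationary point in $C$, and Proposition 2.1(ii) gives (C1). ■

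## 4. The quasi-Hessian along a line

Write a multiaffine function as $f=a(u)+x_k\,b(u)$, where $u$ collects the other variables. Where $b\neq0$, the level surface $f=c$ is the graph of
$$h_c(u)=\frac{c-a(u)}{b(u)}.$$
The corrected implicit function of [15] at a point over $u_0$ is $-b(u_0)h_c(u)$. It depends affinely on $c$, and $c$ depends affinely on $x_k$. Its Hessian, the quasi-Hessian associated with $e_k$, is therefore affine in $x_k$. The next lemma expresses this in a form that also covers points where $b$ vanishes.

**Lemma 4.1.** *Let $f$ be twice continuously differentiable on an open set $U$, and affine on every segment in $U$ parallel to $d$. Let $[x,y]\subset U$ be such a segment, with $\tau(f)\ge0$ on it, and suppose that it contains a nonstationary point. If $M^\tau(x)$ and $M^\tau(y)$ belong to $\mathcal N$, then $M^\tau\in\mathcal N$ on all of $[x,y]$.*

**Proof.** We may take $d=y-x$. For $x'$ near $x$ and $0\le t\le1$,
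$$f(x'+td)=(1-t)f(x')+tf(x'+d).$$
Differentiation with respect to $x'$ shows that $M^\tau(x+td)$ is affine in $t$. Differentiation with respect to $t$, and then $x'$, shows that for $z=(0,d)$ the vector
$$M^\tau(x+td)\,z=\big(f(y)-f(x),\ \nabla f(y)-\nabla f(x)\big)$$
does not depend on $t$. Moreover $z^\top M^\tau z=d^\top\nabla^2f\,d=0$. If this vector is nonzero, Lemma 2.3 applies.

If it is zero, then $f$ and $\nabla f$ are constant on the segment, and $\nabla f\ne0$ by hypothesis. Now take $z=(1,0)$. The vector $M^\tau z=(-\tau(f),\nabla f)$ is constant and nonzero, and $z^\top M^\tau z=-\tau(f)\le0$. So Lemma 2.3 applies again. ■

## 5. Characterization of pseudoconvexity via the vertices

We shall use repeatedly that the value of a multiaffine function at a point of a box is a convex combination of its values at the vertices. At interior points all the weights are positive.

**Theorem 5.1.** *Let $f$ be multiaffine and satisfy (V1) on the box $K$. Let $\tau$ be affine and nonnegative on $f(K)$. If $M^\tau\in\mathcal N$ at the vertices of $K$, then $M^\tau\in\mathcal N$ on all of $K$.*

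**Proof.** Call a point *good* if $M^\tau\in\mathcal N$ there. The good points form a closed set. Reflecting a coordinate changes $M^\tau$ by a congruence, so by (V1) we may assume that $f_i\le0$ on $K$ for every $i$.

*Step 1: $f_{ij}\le0$ on $K$.* Otherwise $f_{ij}(v)>0$ at some vertex $v$, with $i\ne j$. Since $f_{ij}$ does not depend on $x_i$ or $x_j$, we may assume that $v_i=a_i$ and $v_j=a_j$. Then
$$f_i(v)=f_i\big(v+(b_j-a_j)e_j\big)-(b_j-a_j)f_{ij}(v)<0,$$
and likewise $f_j(v)<0$. This contradicts (3.1) at $v$.

*Step 2: all points on the edges of $K$ are good.* Let $[x,y]$ be an edge in direction $e_k$, with $x_k<y_k$. By Lemma 4.1 we need only consider the case where $\nabla f=0$ on the whole edge.

Suppose first that $\nabla^2f(x)=0$. Then $M^\tau(x+t(y-x))$ is block diagonal, with blocks $-\tau(f(y))$ and $t\nabla^2f(y)$. For $t>0$ it has the same inertia as $M^\tau(y)$, so the edge is good.

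Otherwise choose $j$ with $q=\nabla^2f(x)e_j\neq0$. Here $j\ne k$, because $\nabla f$ is constant along the edge. Let $x(s)=x\pm se_j$ and $y(s)=y\pm se_j$, for $0\le s\le b_j-a_j$, run along the edges of $K$ in direction $e_j$ that start at $x$ and $y$. Then $\nabla f(x(s))=\pm sq\ne0$ for $s>0$. By Step 1,
$$\nabla f(y(s))\le\nabla f(x(s))\le0$$
componentwise, so $\nabla f(y(s))\ne0$ as well.

Lemma 4.1 now shows that $x(s)$ and $y(s)$ are good for all $s$. Applied once more, it shows that the segment $[x(s),y(s)]$ is good for $s>0$. Letting $s\to0$, we conclude that $[x,y]$ is good.

*Step 3: all points of $K$ are good.* We argue, for all boxes at once, by induction on the number of indices $k$ with $a_k<x_k<b_k$. If there is none, $x$ is a vertex. Otherwise replace one such interval $[a_k,b_k]$ by $[a_k,x_k]$. The vertices of the new box lie on edges of $K$, so by Step 2 the new box satisfies the hypotheses. The number of indices in question has decreased by one. ■

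**Theorem 5.2.** *For a multiaffine function $f$ and a box $K$ the following conditions are equivalent.*

- **(P1)** *$f$ is pseudoconvex in the interior of $K$.*
- **(P2)** *$f$ is quasiconvex on $K$.*
- **(P3)** *$f$ satisfies (V1) and (V2).*

**Proof.** By continuity, quasiconvexity passes from the interior of $K$ to $K$, so (P1) implies (P2). Proposition 3.1 and continuity show that (P2) implies (P3). Theorem 5.1 with $\tau=0$, followed by Proposition 3.1, shows that (P3) implies (P1). ■

**Remark 5.3.** Condition (V1) cannot be omitted. On $[0,1]^5$ let
$$f=-\prod_i x_i-\prod_i(1-x_i).$$
At each vertex one of the two terms vanishes together with its first and second derivatives, and each term is quasiconvex. So (V2) holds. But $f$ is larger at the center of the cube than at the two ends of the main diagonal.

**Theorem 5.4.** *Let $f$ be multiaffine and nonconstant, and let $K$ be a box. Let $G$ be twice continuously differentiable in the interior of $f(K)$, with $G'>0$ and $G''>0$, and suppose that $\tau=G'/G''$ is affine. Then $G\circ f$ is convex in the interior of $K$ if and only if (V1) holds and $M^\tau\in\mathcal N$ at every vertex.*

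**Proof.** The function $f$ maps the interior of $K$ into the interior of $f(K)$. There
$$\nabla^2(G\circ f)=G'(f)\Big(\nabla^2f+\frac{\nabla f\,\nabla f^\top}{\tau(f)}\Big).$$
By (2.2) and continuity, $G\circ f$ is convex if and only if $M^\tau\in\mathcal N$ on $K$. In that case $f$ is quasiconvex, so (V1) holds. The converse is Theorem 5.1. ■

The theorem covers $e^{rf}$ for $r>0$, and $f^p$ for $f\ge0$, $p>1$. For $f\le0$ it covers $-\log(-f)$ and $-(-f)^p$, $0<p<1$. In particular, a nonconstant multiaffine $g\geq0$ is log-concave in the interior of a box if and only if (V1) holds and
$$\begin{bmatrix}g&\nabla g^\top\\ \nabla g&\nabla^2g\end{bmatrix}$$
has at most one positive eigenvalue at each vertex.

The theorem also answers the smooth form of Fenchel's convexification problem [10] for this class. There is a $C^2$ function $G$ with $G'>0$ on $f(K)$ such that $G\circ f$ is convex on $K$ if and only if (V1) holds and, at each vertex, the augmented Hessian $\nabla^2f+r\nabla f\nabla f^\top$ is positive semidefinite for some $r$. Necessity follows by computing $\nabla^2(G\circ f)$. For sufficiency take $G(t)=e^{rt}$, with any $r>0$ that works at all the vertices.

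For set functions, Theorem 5.2 takes a geometric form. Let $\varphi$ be a function on the subsets of $\{1,\dots,n\}$. Its *multilinear extension* is the multiaffine function $f$ that equals $\varphi(S)$ at the indicator vector of $S$. At that vertex $f_i$ and $f_{ij}$ are the differences
$$\Delta_i(S)=\varphi(S\cup\{i\})-\varphi(S\setminus\{i\}),\qquad \Delta_{ij}(S)=\Delta_i(S\cup\{j\})-\Delta_i(S\setminus\{j\}).$$

**Corollary 5.5.** *Let $\varphi$ be strictly increasing. Its multilinear extension is pseudoconvex on $(0,1)^n$ if and only if, for every $S$, the numbers*
$$D_{ij}(S)=-\frac{\Delta_{ij}(S)}{\Delta_i(S)\Delta_j(S)}$$
*are the squared mutual distances of $n$ points in a Euclidean space.*

**Proof.** Condition (V1) holds. The substitution $q_i=\Delta_i(S)p_i$ turns (V2) into
$$\sum_{i,j}D_{ij}(S)\,q_iq_j\le0\quad\text{whenever}\quad\sum_iq_i=0.\tag{5.1}$$
For a symmetric matrix with zero diagonal, this is Schoenberg's criterion [19]. ■

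**Example 5.6.** Let $\varphi(S)=\phi(|S|)$, so that $f(x)$ is the expectation of $\phi$ at the number of successes in independent trials with probabilities $x_i$. Put $\delta_k=\phi(k+1)-\phi(k)$ and $\gamma_k=\delta_{k-1}-\delta_k$, and assume that all $\delta_k>0$. Then $f$ is pseudoconvex on $(0,1)^n$ if and only if, for $1\le k\le n-1$,
$$\gamma_k\ge0,\qquad \frac{k-1}{k}\,\frac{\gamma_{k-1}}{\delta_{k-1}^2}+\frac{n-k-1}{n-k}\,\frac{\gamma_{k+1}}{\delta_k^2}\le\frac{2\gamma_k}{\delta_{k-1}\delta_k},$$
where terms with zero coefficient are omitted.

Indeed, for $|S|=k$ the form (5.1) splits over three subspaces: the zero-sum vectors supported in $S$, those supported outside $S$, and the multiples of the vector equal to $1/k$ on $S$ and $-1/(n-k)$ outside it. The first two give the conditions on the signs of the $\gamma$'s, and the third gives the remaining inequality.

For instance, $(\delta_0,\delta_1,\delta_2)=(4,3,1)$ shows that
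$$4(x_1+x_2+x_3)-(x_1x_2+x_1x_3+x_2x_3)-x_1x_2x_3$$
is pseudoconvex on the open unit cube. It is not pseudoconvex on any translated orthant containing the cube, because its first partial derivative changes sign there.

## 6. Conditions ensuring the positive definiteness of the quasi-Hessian

Let $L=\{w:\ w^\top\nabla f\equiv0\}$ be the space of directions along which $f$ is constant.

**Theorem 6.1.** *Let $f$ be multiaffine, nonconstant and quasiconvex on a nonempty open convex set $C$. Then $\ker M(x)=\{0\}\times L$ for every $x\in C$. Consequently:*

(i) *the form (2.1) vanishes only on $L$; if $L=\{0\}$, the quasi-Hessian is positive definite and $f$ is strictly pseudoconvex on $C$;*

(ii) *for every compact convex $C'\subset C$ there is an $r>0$ such that $e^{rf}$ is convex on $C'$.*

**Proof.** We delete the variables on which $f$ does not depend. By Proposition 3.1, no $f_k$ then vanishes in $C$. Clearly $\{0\}\times L\subset\ker M(x)$.

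Let $\xi=(\xi_0,w)\in\ker M(x)$ and fix $k$. We have $M(x+te_k)=M(x)+tN$, where $N$ is the bordered Hessian of $f_k$ at $x$. Put
$$z=(0,e_k),\qquad c=M(x)z=(f_k(x),\nabla f_k(x))\neq0.$$
Then $Nz=0$, $z^\top c=0$ and $\xi^\top c=0$.

By Lemma 2.2, $M(x)+tN$ is positive semidefinite on $c^\perp$ for all small $t$ of either sign. The value of this form at $\xi$ is $t\,\xi^\top N\xi$, which must therefore be zero. So $\xi$ lies in the kernel of the restricted form, which means that $N\xi=\lambda c$ for some $\lambda$.

The leading component of this equation is $\nabla f_k^\top w=\lambda f_k$, while $\xi^\top c=0$ reads $\nabla f_k^\top w=-\xi_0f_k$. Hence $\lambda=-\xi_0$, and
$$M(x+te_k)\,(\xi+t\xi_0z)=tN\xi+t\xi_0c=0.$$
Applying this to one coordinate after another, we find that $(\xi_0,\ w+\xi_0(y-x))\in\ker M(y)$ for all $y$ near $x$. The leading row of $M(y)$ gives
$$\nabla f(y)^\top\big(w+\xi_0(y-x)\big)=0.$$
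This is a polynomial identity, so it holds for all $y\in\mathbb R^n$. If $\xi_0\ne0$, it says that $f$ is constant on every ray from $x-w/\xi_0$, and then $f$ is constant. Thus $\xi_0=0$ and $w\in L$.

If the semidefinite form (2.1) vanishes at $p$, then $\nabla^2f(x)p=-\xi_0\nabla f(x)$ for some $\xi_0$. So $(\xi_0,p)\in\ker M(x)$ and $p\in L$. With Proposition 2.1(ii), this proves (i).

For (ii), consider the compact set of pairs $(x,p)$ with $x\in C'$, $p\in L^\perp$ and $\|p\|=1$. By (i), $p^\top\nabla^2f(x)p>0$ wherever $\nabla f(x)^\top p=0$ on this set. Hence
$$p^\top\nabla^2f(x)p+r\,(\nabla f(x)^\top p)^2>0$$
on the whole set when $r$ is large. The augmented Hessian annihilates $L$, so it is positive semidefinite on $C'$. ■

For Lorentzian polynomials on the positive orthant, a corresponding nondegeneracy theorem is due to Murai, Nagaoka and Yazawa [17, Theorem 3.8]. Theorem 6.1 needs neither homogeneity nor any hypothesis on the coefficients.

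The vertices also control the size of the curvature term.

**Theorem 6.2.** *Let $f$ be multiaffine, let $K$ be a box, and let $\lambda>0$. Suppose that at every vertex $\nabla f\neq0$ and*
$$p^\top\nabla^2f\,p\ge\lambda\|p\|^2\quad\text{whenever}\quad\nabla f^\top p=0.\tag{6.1}$$
*Then (6.1) holds at every nonstationary point of $K$, and $f$ is strictly pseudoconvex in the interior of $K$.*

**Proof.** Put $A(x)=M(x)-\lambda\,\mathrm{diag}(0,1,\dots,1)$. By Lemma 2.2, at a nonstationary point (6.1) is equivalent to $A(x)\in\mathcal N$.

Along a line parallel to $e_k$, the matrix $A$ is affine. For $z=(0,e_k)$ the vector $Az$ is constant along the line, and $z^\top Az=-\lambda<0$. Lemma 2.3, applied to one coordinate at a time, gives $A\in\mathcal N$ on $K$. Hence also $M\in\mathcal N$ on $K$. By Proposition 3.1 there is no interior stationary point, and Proposition 2.1(ii) finishes the proof. ■

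## 7. An extreme point principle

In the absence of stationary points, the argument needs neither a polynomial nor a box.

**Definition 7.1.** Let $f$ be twice continuously differentiable on an open set $U$. A direction $d$ is *ruling* if $\Phi\circ f$ is affine on every segment in $U$ parallel to $d$, for some $C^2$ function $\Phi$ with $\Phi'>0$ on an open interval containing $f(U)$. The function $\Phi$ may depend on $d$.

**Theorem 7.2.** *Let $K\subset U$ be a compact convex set with nonempty interior, and let $\nabla f\ne0$ on $K$. Suppose that every nonextreme point of $K$ is an inner point of a segment in $K$ whose direction is ruling. Then $f$ is pseudoconvex in the interior of $K$ if and only if its quasi-Hessian is positive semidefinite at the extreme points of $K$.*

**Proof.** Necessity follows from Proposition 2.1(i) and the closedness of $\mathcal N$.

For sufficiency, we prove semidefiniteness at $x\in K$ by induction on the dimension of the smallest face $F$ containing $x$. In dimension zero this is the hypothesis. Otherwise take a segment of ruling direction with $x$ as an inner point, and extend it as far as possible in $K$. It lies in $F$, and its ends lie in faces of smaller dimension.

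Passing from $f$ to $\Phi\circ f$ multiplies the form (2.1) by $\Phi'(f)>0$. So Lemma 4.1, applied to $\Phi\circ f$ with $\tau=0$, carries semidefiniteness from the ends to $x$. Proposition 2.1(ii) completes the proof. ■

**Corollary 7.3.** *In each of the following cases, assume that $f$ has no stationary point in $K$. Then $f$ is pseudoconvex in the interior of $K$ if and only if its quasi-Hessian is positive semidefinite at the points indicated.*

(i) *$K=K_1\times\dots\times K_m$ is a product of convex bodies and $f$ is affine in each of the $m$ vector variables: the tuples of extreme points.*

(ii) *$K$ is a box and $f=\prod_jg_j^{\alpha_j}$, where the $\alpha_j$ are nonzero reals and the $g_j$ are multiaffine functions of disjoint groups of variables, positive on $K$: the vertices.*

(iii) *$K$ is the set of real symmetric matrices with eigenvalues in $[0,1]$ and $f$ is a linear combination of minors: the orthogonal projections.*

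**Proof.** In (i), every direction within one factor is ruling. In (ii), the function $\Phi(t)=\alpha_jt^{1/\alpha_j}$ shows that each coordinate direction of the $j$-th group is ruling. In (iii), minors are affine along directions of rank one. The projections are extreme points of $K$. Any other matrix in $K$ has an eigenvector $u$ with eigenvalue in $(0,1)$, and so it is an inner point of a segment in $K$ with direction $uu^\top$. ■

## 8. Bernstein polynomials

Let $g$ be continuous on $[0,1]^n$. Let $F_m$ be the multiaffine function of $nm$ variables $x_{il}$, $1\le i\le n$, $1\le l\le m$, that agrees at the vertices of $[0,1]^{nm}$ with
$$g\Big(\frac1m\sum_lx_{1l},\ \dots,\ \frac1m\sum_lx_{nl}\Big).$$
Setting $x_{il}=x_i$ turns $F_m$ into the $m$-th Bernstein polynomial of $g$. Conditions (V1) and (V2) for $F_m$ involve only the values of $g$ on the grid of mesh $1/m$. By symmetry they need to be checked at only $(m+1)^n$ vertices.

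**Theorem 8.1.** (i) *If $F_m$ satisfies (V1) and (V2), the $m$-th Bernstein polynomial of $g$ is pseudoconvex on $(0,1)^n$. If this happens for infinitely many $m$, then $g$ is quasiconvex.*

(ii) *Let $g$ be of class $C^3$ near $[0,1]^n$, with $g_i>0$, $g_{ii}<0$ and positive definite quasi-Hessian on the cube. Then $F_m$ satisfies (V1) and (V2) for all large $m$.*

The hypothesis $g_{ii}<0$ can always be achieved by replacing $g$ with $-e^{-rg}$ for a large $r$. This preserves the other hypotheses of (ii).

**Proof.** (i) This follows from Theorem 5.2, because pseudoconvexity passes to affine subspaces and quasiconvexity passes to uniform limits.

(ii) Condition (V1) is clear, so we must verify (5.1). Fix a vertex, and evaluate the derivatives of $g$ at the corresponding grid point. For $\alpha=(i,l)$ put $\sigma_\alpha=1$ if $x_\alpha=0$ and $\sigma_\alpha=-1$ if $x_\alpha=1$. For $\beta=(j,l')\neq\alpha$, Taylor's formula gives, uniformly over the vertices,
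$$m\Delta_\alpha=g_i+\frac{\sigma_\alpha g_{ii}}{2m}+o\Big(\frac1m\Big),\qquad m^2\Delta_{\alpha\beta}=g_{ij}+\frac{\sigma_\alpha g_{iij}+\sigma_\beta g_{ijj}}{2m}+o\Big(\frac1m\Big).$$
With $E_{ij}=-g_{ij}/(g_ig_j)$, it follows that
$$D_{\alpha\beta}=E_{ij}+\frac{\sigma_\alpha\rho_{ij}+\sigma_\beta\rho_{ji}}{m}+o\Big(\frac1m\Big)\qquad(\alpha\ne\beta),$$
where the $\rho_{ij}$ are bounded. The diagonal entries $D_{\alpha\alpha}$ are zero.

Let $\sum q_\alpha=0$, and put $s_i=\sum_lq_{il}$ and $t_i=\sum_l\sigma_{il}q_{il}$. Since $(\sum|q_\alpha|)^2\le nm\|q\|^2$,
$$\sum_{\alpha,\beta}D_{\alpha\beta}q_\alpha q_\beta=\sum_{i,j}E_{ij}s_is_j-\sum_{i,l}E_{ii}q_{il}^2+\frac2m\sum_{i,j}\rho_{ij}t_is_j+o(1)\|q\|^2.$$
We have $\sum s_i=0$ and $\|t\|\le\sqrt m\,\|q\|$. By the hypotheses and compactness, there is a $c>0$, independent of $m$ and of the vertex, such that the right side is at most
$$-c\|s\|^2-c\|q\|^2+O(m^{-1/2})\|q\|\,\|s\|+o(1)\|q\|^2.$$
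This is nonpositive for large $m$. ■

## 9. The complexity of the test

If $f$ is given by the table of its $2^n$ vertex values, Theorem 5.2 decides pseudoconvexity in $O(n^32^n)$ arithmetic operations, which is polynomial in the size of the table. If $f$ is given by its monomials, no polynomial-time test exists unless P = NP. The matrix $P(s)$ below is of the type used by Nemirovskii [18] for interval matrices, and by Ahmadi and Hall [1] for the convexity of cubics over a box.

**Theorem 9.1.** *Deciding whether a rational multiaffine polynomial, given by its monomials, is pseudoconvex in the interior of a rational box is coNP-complete. This remains true for polynomials of degree three.*

**Proof.** A violation of (V1) is witnessed by two vertices, and a violation of (V2) by one. The inertia of a rational matrix can be computed in polynomial time. So the problem is in coNP.

For hardness, take a graph on $m$ vertices and an integer $0\le\kappa\le m^2$. Deciding whether every cut has at most $\kappa$ edges is coNP-complete [12]. Let $A$ be the identity plus the Laplacian of the graph, put $\mu=m+4\kappa+2$, and let
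$$P(s)=\begin{bmatrix}\mu&s^\top\\ s&A^{-1}\end{bmatrix},\qquad s\in\{-1,1\}^m.$$
The Schur complement of $A^{-1}$ is
$$\mu-s^\top As=4\kappa+2-4\,\mathrm{cut}(s),$$
where $\mathrm{cut}(s)$ is the size of the cut defined by $s$. Hence $P(s)$ is positive definite if $\mathrm{cut}(s)\le\kappa$, and it has a negative eigenvalue otherwise. The Schur complement has modulus at least $2$, and $\|A\|\le m+1$. The block inversion formula therefore gives
$$\|P(s)^{-1}\|\le\|A\|+\tfrac12\big(1+m\|A\|^2\big)\le(m+1)^3.\tag{9.1}$$

Introduce variables $u=(y_0,\dots,y_m,z_1,\dots,z_m)$ and $v$. Let $\ell$ be the sum of all these variables, and let $R=\mathrm{diag}(\mu,A^{-1},I_m)$. The quadratic form
$$q=\tfrac12u^\top Ru-\tfrac12\,\ell\sum_iR_{ii}u_i$$
is multiaffine, and it agrees with $\frac12u^\top Ru$ on the hyperplane $\ell=0$. Consider
$$f=\ell+q+\varepsilon^{-1}y_0\sum_{i=1}^my_iz_i$$
on the box $|z_i|\le\varepsilon$, $|y_i|\le\varepsilon^2$, $|v|\le\varepsilon^2$. Below, all implied constants are bounded by a fixed polynomial in $m$.

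On this box $\nabla f=\nabla\ell+O(\varepsilon)$. At a vertex with $z=\varepsilon s$, the Hessian of the cubic term has the entries $s_i$ in the positions $(y_0,y_i)$ and $(y_i,y_0)$, and its other entries are $O(\varepsilon)$. So the quasi-Hessian associated with the direction of $v$ equals
$$\mathrm{diag}\big(P(s),I_m\big)+O(\varepsilon).$$
Choose $\varepsilon$ to be the reciprocal of a sufficiently large polynomial in $m$. Then (V1) holds. By (9.1), the quasi-Hessian at the vertex is positive definite if $\mathrm{cut}(s)\le\kappa$, and it has a negative eigenvalue otherwise. By Theorem 5.2, $f$ is pseudoconvex in the interior of the box if and only if every cut has at most $\kappa$ edges. ■
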